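# A SHORT PROOF OF GLOBAL CONVERGENCE OF A SCALING-INVARIANT CONJUGATE GRADIENT METHOD FOR ROTATIONAL BOSE–EINSTEIN CONDENSATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Zhang and Xue [*SIAM J. Sci. Comput.*, 2024] for the unpreconditioned, scaling-invariant Fletcher–Reeves method with exact line search, applied to the discrete Gross–Pitaevskii energy. The theorem says that the energies tend to a critical value and that a subsequence of the iterates converges in direction to an eigenvector. For positive step sizes and normalization factors, one inner product increases by a fixed amount at every step, and the Cauchy–Schwarz inequality then forces a small gradient. This argument uses no Wolfe conditions, no Zoutendijk condition, and no estimate of the energy decrease. It also shows that, on a fixed mesh, the smallest of the first $m$ eigenresiduals is $O(m^{-1/2})$. Other sign conventions are covered, without this rate, by a few lines of the classical argument. We also give brief derivations of Zhang and Xue's formulas for the Hessian and for the ideal preconditioned Hessian, the latter when the shifted Hessian is positive definite.

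**Key words.** nonlinear conjugate gradient, Bose–Einstein condensation, global convergence, scaling invariance, exact line search, Hessian preconditioner

**MSC codes.** 65H17, 65K10, 65F08, 90C26

## 1. Introduction.

The stationary states of a rotational Bose–Einstein condensate (BEC) are the critical points of the Gross–Pitaevskii energy under a mass constraint. Antoine, Levitt, and Tang [2] computed them by a preconditioned nonlinear conjugate gradient (CG) method. Zhang and Xue [11] recast that method in real arithmetic and equipped it with exact line search and a Hessian preconditioner. Their convergence result, [11, Theorem 6.3], concerns a scaling-invariant version of the Fletcher–Reeves method [4], and it is the main subject of this paper.

In the literature on the Fletcher–Reeves method, the standard convergence proof goes back to Zoutendijk [13] and was extended to inexact line search by Al-Baali [1]. The line search conditions give a lower bound on the step size, and hence on the decrease of the objective. Summing these decreases shows that a certain series converges. If the gradients stayed away from zero, the same series would dominate a multiple of the harmonic series. This scheme underlies the analyses on manifolds [9, 12] and recent work on vector optimization [7]. The proof in [11], which adapts that of Szyld and Xue [10], follows it too. It needs in addition a notion of Lipschitz continuity in direction and a matching version of Zoutendijk's theorem, which is quoted from [10].

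In this paper, we use scaling invariance to bypass that scheme. Let $x_k$ be the normalized iterate, $g_k$ the gradient there, and $q_k$ the search direction divided by $\|g_k\|^2$. For positive step sizes and normalization factors we show that

$$
\frac{m}{2K}\le x_m^Tq_{m-1}\le\|q_{m-1}\|=\Big(\sum_{k<m}\|g_k\|^{-2}\Big)^{1/2},
\tag{1.1}
$$

where $K$ is a Lipschitz constant of the gradient on the unit sphere. Convergence follows at once, with $\min_{k<m}\|g_k\|\le 2K/\sqrt m$. The comparison with the harmonic series yields only $O((\log m)^{-1/2})$.

The equality in (1.1) is classical and also appears in [11]. The new ingredient is the first inequality, which we have not seen elsewhere. The device of comparing a linearly growing inner product with a norm of order $\sqrt m$ comes from Novikoff's proof of the perceptron theorem [8]. Bounds of order $m^{-1/2}$ for scaling-invariant functions are known for gradient descent with weight decay [6]. Convergence of preconditioned gradient methods for rotational BEC is studied in [3].

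Sections 2 and 3 introduce the energy and the algorithm, and section 4 proves the convergence theorem. Section 5 and the appendix, which are independent of section 4, treat the two remaining theorems of [11]. Section 6 concludes. None of the proofs relies on a result from the references.

## 2. Problem description.

We work on a mesh of size $h$ with $n$ nodes in dimension $d$. The real and imaginary parts of the wave function are stacked in $\phi=(\phi_r^T\ \phi_g^T)^T\in\mathbb R^{2n}$. The symmetric matrix $L_s$ discretizes $-\frac12\Delta+V$, and the skew-symmetric matrix $L_\omega$ discretizes $y\partial_x-x\partial_y$. For nonlinearity strength $\eta$ and rotational speed $\Omega$, put $\kappa=\eta h^{-d}$ and

$$
A=\begin{pmatrix}L_s&\Omega L_\omega\\-\Omega L_\omega&L_s\end{pmatrix},\qquad
B(\phi)=\begin{pmatrix}\operatorname{diag}(\phi_r^2+\phi_g^2)&0\\0&\operatorname{diag}(\phi_r^2+\phi_g^2)\end{pmatrix}.
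$$

Products of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. As in [5, 11], the mass constraint is absorbed into the energy. For $\phi\ne0$ and $x=\phi/\|\phi\|$, define

$$
E(\phi)=x^TAx+\frac\kappa2\,x^TB(x)x,\qquad A(\phi)=A+\kappa B(x),\qquad \lambda(\phi)=x^TA(\phi)x .
$$

Since $E(c\phi)=E(\phi)$ for every $c\neq0$, we have

$$
\nabla E(c\phi)=c^{-1}\nabla E(\phi),\qquad \phi^T\nabla E(\phi)=0 .
\tag{2.1}
$$

The quartic $x^TB(x)x=\sum_i(x_{r,i}^2+x_{g,i}^2)^2$ has gradient $4B(x)x$. The derivative of $\phi\mapsto\phi/\|\phi\|$ at a unit vector $x$ is $I-xx^T$. The chain rule therefore gives

$$
\nabla E(x)=2\big(A(x)x-\lambda(x)x\big)\qquad(\|x\|=1).
\tag{2.2}
$$

Thus the critical points of $E$ are the eigenvectors of the problem $A(\phi)\phi=\lambda\phi$, and $\lambda(\phi)$ is the chemical potential. The critical values of $E$ are the energy levels. By (2.2), $\nabla E$ agrees on the unit sphere with a polynomial map, so there is a $K>0$ such that

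$$
\|\nabla E(x)-\nabla E(y)\|\le K\|x-y\|\qquad(\|x\|=\|y\|=1).
\tag{2.3}
$$

## 3. The scaling-invariant conjugate gradient method.

We study [11, Algorithm 6.1] with stopping tolerance zero.

---

**Algorithm 3.1.** Choose $\phi_0\ne0$. For $k=0,1,\dots$:

1. Set $g_k=\|\phi_k\|\nabla E(\phi_k)$, and stop if $g_k=0$.
2. Set $p_0=-g_0$, or $p_k=-g_k+\dfrac{\|g_k\|^2}{\|g_{k-1}\|^2}\,p_{k-1}$ if $k\ge1$.
3. Find $\tau_k>0$ by exact line search, and set $\phi_{k+1}=c_k(\phi_k+\tau_kp_k)$ with any $c_k>0$.

---

Exact line search means that $\tau_k$ is either a global minimizer or the first local minimizer of $E(\phi_k+\tau p_k)$ on $\tau>0$. As in [11], the iterates are taken as given, so these minimizers are understood to exist. Positive steps are the setting of the Wolfe conditions invoked in [11]. Negative $\tau_k$ and $c_k$ are treated in section 4.2.

If the algorithm stops, it has found an eigenvector. We therefore consider infinite runs, in which every $g_k$ is nonzero. Put

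$$
x_k=\phi_k/\|\phi_k\|,\qquad q_k=p_k/\|g_k\|^2,\qquad q_{-1}=0 .
$$

Then $g_k=\nabla E(x_k)$, and

$$
q_k=q_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad g_k^Tx_k=0,\qquad g_k^Tq_{k-1}=0 .
\tag{3.1}
$$

These three relations are step 2, scaling invariance (2.1), and stationarity of the line search, respectively. Multiplying the recurrence by $g_k^T$, multiplying it by $x_k^T$, and applying the Pythagorean theorem to it, we obtain

$$
g_k^Tq_k=-1,\qquad x_k^Tq_k=x_k^Tq_{k-1},\qquad \|q_k\|^2=\sum_{j=0}^k\|g_j\|^{-2}.
\tag{3.2}
$$

In particular, $x_k$ and $q_k$ are linearly independent, so the search line avoids the origin.

## 4. Global convergence of CG.

### 4.1. The main theorem.

Each step turns the iterate toward $q_k$, and the next lemma bounds the resulting gain from below.

**Lemma 4.1.** *In Algorithm 3.1, $(x_{k+1}-x_k)^Tq_k\ge 1/(2K)$ for every $k$.*

*Proof.* Let $s=x_{k+1}-x_k$. By step 3,

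$$
q_k=a\,x_{k+1}-b\,x_k\qquad\text{with }a,b>0 .
$$

The vector $g_{k+1}$ is orthogonal to $x_{k+1}$ and $q_k$, hence also to $x_k$ and $s$. Using $g_k^Tx_k=0$ and (2.3), we get

$$
1=-g_k^Tq_k=-a\,g_k^Ts=a\,(g_{k+1}-g_k)^Ts\le aK\|s\|^2 .
$$

Since $x_k$ and $x_{k+1}$ are unit vectors, $s^Tx_{k+1}=-s^Tx_k=\frac12\|s\|^2$. Therefore $s^Tq_k=\frac12(a+b)\|s\|^2\ge 1/(2K)$. $\square$

**Theorem 4.2.** *Let $\{\phi_k\}$ be an infinite run of Algorithm 3.1 from any $\phi_0\neq0$.*

(i) *For every $m\ge1$, $\ \min_{k<m}\|g_k\|\le 2K/\sqrt m$.*

(ii) *The energies $E(\phi_k)$ converge to a critical value $E_\ell$ of $E$. A subsequence $\{x_{k_j}\}$ converges to a unit vector $x_*$ with*

$$
E(x_*)=E_\ell,\qquad A(x_*)x_*=\lambda_\ell x_*,\qquad\text{where }\lambda_\ell=\lambda(x_*).
$$

*In particular,*

$$
\angle\big(\phi_{k_j},\operatorname{null}(A(x_*)-\lambda_\ell I)\big)\to0,\qquad \big(A(\phi_{k_j})-\lambda_\ell I\big)x_{k_j}\to0 .
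\tag{4.1}
$$

*Proof.* Lemma 4.1 and (3.2) give $x_{k+1}^Tq_k\ge x_k^Tq_{k-1}+1/(2K)$. Since $q_{-1}=0$,

$$
\frac m{2K}\le x_m^Tq_{m-1}\le\|q_{m-1}\|\le\frac{\sqrt m}{\min_{k<m}\|g_k\|},
$$

which is (i).

No $g_k$ vanishes, so by (i) a subsequence of $\{g_k\}$ tends to zero. The unit sphere is compact, so along a further subsequence $x_{k_j}\to x_*$. By continuity $\nabla E(x_*)=0$, which by (2.2) means $A(x_*)x_*=\lambda(x_*)x_*$. The sequence $E(\phi_k)$ is nonincreasing and has a subsequence tending to $E(x_*)$, so it converges to $E(x_*)$. Finally, (4.1) follows from $x_{k_j}\to x_*$ and $A(\phi_{k_j})\to A(x_*)$. $\square$

Part (ii) is [11, Theorem 6.3]. The two hypotheses stated there, that $E$ has bounded range and that $\nabla E$ is Lipschitz continuous in direction, hold automatically by compactness and (2.3). If $E(\phi_0)$ lies below every critical value other than the minimum, then $x_*$ is a ground state. The constant $K$ in (i) depends on the mesh.

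*Remark.* In [11], convergence of the subsequence to an eigenvector is stated in words and is also written as $\angle(\phi_{k_j},\operatorname{null}(A(\phi_{k_j})-\lambda_\ell I))\to0$. This formula must be understood in a limiting sense, as in (4.1), because the null space in it can be $\{0\}$ arbitrarily close to the limit.

For example, take $\Omega=0$, $\eta>0$, constant $V$, and the periodic Laplacian. The real constant unit vector $x_*$ is a ground state, with $\lambda_\ell=V+\kappa/n$. For a unit vector $x$ with density $\rho=x_r^2+x_g^2$, the matrix $A(x)$ consists of two copies of $T=L_s+\kappa\operatorname{diag}(\rho)$. The constant vector has Rayleigh quotient $\lambda_\ell$ for $T$. If $\rho$ is not constant, it is not an eigenvector, so the lowest eigenvalue of $T$ is below $\lambda_\ell$. For $x$ near $x_*$, the other eigenvalues exceed $\lambda_\ell$ by continuity. Hence $A(x)-\lambda_\ell I$ is nonsingular.

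A version with the moving matrices does follow from (4.1). Fix $\delta>0$, and let $N_j$ be spanned by the eigenvectors of $A(\phi_{k_j})$ with eigenvalues within $\delta$ of $\lambda_\ell$. Then $\operatorname{dist}(x_{k_j},N_j)\le\delta^{-1}\|(A(\phi_{k_j})-\lambda_\ell I)x_{k_j}\|\to0$.

### 4.2. Other sign conventions.

Normalization by a negative factor is also allowed in [11]. If $p_k$ changes sign together with $\phi_{k+1}$, the later iterates merely change sign, and Theorem 4.2 applies. A different sequence results if $p_k$ is left unchanged, or if the line search returns a negative step. For completeness we cover these variants by a condensed form of Zoutendijk's argument [13].

**Proposition 4.3.** *Theorem 4.2(ii) remains true if the $c_k$ are arbitrary nonzero numbers and each $\tau_k$ is also allowed to be a global minimizer over $\mathbb R$.*

*Proof.* Relations (3.1) and (3.2) do not depend on these signs, and the proof of (ii) used (i) only through $\inf_k\|g_k\|=0$. Suppose instead that $\|g_k\|\ge\gamma>0$ for all $k$, so that $\|q_k\|^2\le(k+1)/\gamma^2$. Let $C>0$ bound $\|\nabla^2E(y)\|$ on $\frac12\le\|y\|\le\frac32$, and put $\varepsilon=\min\{\gamma/2,\gamma^2/(2C)\}$. For $0\le t\le\varepsilon/(k+1)$ we have $t\|q_k\|\le\frac12$ and

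$$
\frac{d}{dt}E(x_k+tq_k)\le-1+Ct\|q_k\|^2\le-\frac12 .
$$

Step $k$ therefore lowers the energy by at least $\varepsilon/(2k+2)$. These amounts have an infinite sum, whereas $E$ is bounded. $\square$

## 5. The Hessian and the preconditioned Hessian.

Scaling invariance also shortens the derivation of [11, Theorems 4.1 and 7.1]. For $x=\phi/\|\phi\|$, let $r=A(x)x-\lambda(x)x$ and $\Pi=I-xx^T$, and define

$$
H_p=A+\kappa\begin{pmatrix}\operatorname{diag}(3x_r^2+x_g^2)&2\operatorname{diag}(x_rx_g)\\2\operatorname{diag}(x_rx_g)&\operatorname{diag}(x_r^2+3x_g^2)\end{pmatrix}-\lambda(x)I,\qquad
J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}.
$$

**Theorem 5.1.** *For every $\phi\ne0$, we have $\nabla E(\phi)=2r/\|\phi\|$ and*

$$
\nabla^2E(\phi)=\frac{2}{\phi^T\phi}\big(\Pi H_p\Pi-rx^T-xr^T\big).
\tag{5.1}
$$

*If $\phi$ is a critical point, then $\nabla^2E(\phi)$ annihilates $\phi$ and $J\phi$.*

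Now normalize $\phi$ by $h^d\phi^T\phi=1$. Let $W=(\phi\ \ J\phi)$, and let $P=I-h^dWW^T$ be the orthogonal projector whose null space is the range of $W$.

**Theorem 5.2.** *Let $\sigma\ge0$ be such that $H_p+\sigma I=LL^T$ is positive definite, and let $H_c=PL^{-1}P\,\nabla^2E(\phi)\,PL^{-T}P$. Then*

$$
\frac{H_c}{2h^d}=L^{-1}H_pL^{-T}+WW_1^T+L^{-1}WW_2^T+L^{-1}H_pWW_3^T-h^dL^{-1}H_pL^{-T}WW^T,
\tag{5.2}
$$

*where the $2n\times2$ matrices $W_i$ are*

$$
W_1=-h^dPL^{-1}PH_pPL^{-T}W,\qquad W_2=-h^dPL^{-1}PH_pW,\qquad W_3=-h^dPL^{-1}W .
$$

*Thus (5.2) is an update of $L^{-1}H_pL^{-T}$ of rank at most $8$. For $\sigma=0$ it equals*

$$
I+W(W_1-h^dW)^T+L^{-1}WW_2^T+L^{-1}H_pWW_3^T,
$$

*an update of $I$ of rank at most $6$.*

Both proofs are in the appendix. The scalar $2h^d$ is suppressed in the statement of [11, Theorem 7.1], although it appears in the proof there.

*Remark.* The matrix $L^{-1}H_pL^{-T}$ is similar to $(H_p+\sigma I)^{-1}H_p$. Its eigenvalues are therefore $\mu/(\mu+\sigma)$, where $\mu$ runs over the eigenvalues of $H_p$. If $H_p$ is positive definite, it tends to $I$ as $\sigma\to0$. At a critical point, however, direct multiplication gives $H_pJx=Jr=0$; compare [3, Proposition 2.1]. There the shift must be positive, and the closeness to $I$ asserted in [11] holds only apart from $\dim\operatorname{null}(H_p)$ zero eigenvalues.

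## 6. Conclusions.

For positive steps and normalization factors, convergence of the scaling-invariant Fletcher–Reeves method reduces to Lemma 4.1 and the Cauchy–Schwarz inequality. The same argument shows that an iterate with $\|g_k\|\le\delta$ is reached within $\lceil4K^2/\delta^2\rceil$ steps. This bound uses only (2.1), (2.3), and stationarity of the line search. It therefore holds for every scaling-invariant objective whose gradient is Lipschitz continuous on the unit sphere, including the Rayleigh quotient.

## Appendix A. Proofs of Theorems 5.1 and 5.2.

*Proof of Theorem 5.1.* By homogeneity we may take $\phi=x$, and the gradient is then (2.2). Write $G=\nabla^2E(x)$. Differentiating (2.2) along the sphere in a direction $v\perp x$ gives

$$
Gv=2H_pv-2\big(\nabla\lambda(x)^Tv\big)x,
$$

so $\Pi G\Pi=2\Pi H_p\Pi$. Differentiating $\nabla E(cx)=c^{-1}\nabla E(x)$ at $c=1$ gives $Gx=-2r$. Since $G$ is symmetric and $x^Tr=0$, expanding $G=(\Pi+xx^T)G(\Pi+xx^T)$ yields (5.1).

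To recover the form printed in [11, (4.3)], put $w=2Ax+4\kappa B(x)x$. Then $H_px+r=w-2\lambda(x)x$ and $x^TH_px=2\kappa x^TB(x)x$. The bracket in (5.1) therefore equals

$$
H_p-wx^T-xw^T+\big(4x^TAx+6\kappa\,x^TB(x)x\big)xx^T .
$$

At a critical point, $Gx=-2r=0$. The phase rotation $e^{tJ}$ is orthogonal, commutes with $A$, and preserves $x_r^2+x_g^2$, so it preserves $E$. Hence $\nabla E(e^{tJ}x)=0$ for all $t$, and differentiation at $t=0$ gives $GJx=0$. $\square$

*Proof of Theorem 5.2.* Since $Px=0$, formula (5.1) gives $P\nabla^2E(\phi)P=2h^dPH_pP$. Put $Q=h^dWW^T$, and replace the four factors $P$ by $I-Q$ one at a time, from left to right:

$$
\begin{aligned}
PL^{-1}PH_pPL^{-T}P={}&L^{-1}H_pL^{-T}-QL^{-1}PH_pPL^{-T}P-L^{-1}QH_pPL^{-T}P\\
&-L^{-1}H_pQL^{-T}P-L^{-1}H_pL^{-T}Q .
\end{aligned}
$$

This is (5.2), term by term, and each correction has rank at most $2$. If $\sigma=0$, then $L^{-1}H_pL^{-T}=I$, and the last correction merges with the first. $\square$

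## REFERENCES

[1] M. Al-Baali, *Descent property and global convergence of the Fletcher–Reeves method with inexact line search*, IMA J. Numer. Anal., 5 (1985), pp. 121–124.

[2] X. Antoine, A. Levitt, and Q. Tang, *Efficient spectral computation of the stationary states of rotating Bose–Einstein condensates by preconditioned nonlinear conjugate gradient methods*, J. Comput. Phys., 343 (2017), pp. 92–109.

[3] Z. Feng and Q. Tang, *On preconditioned Riemannian gradient methods for minimizing the Gross–Pitaevskii energy functional: Algorithms, global convergence and optimal local convergence rate*, arXiv:2510.13516, 2025.

[4] R. Fletcher and C. M. Reeves, *Function minimization by conjugate gradients*, Comput. J., 7 (1964), pp. 149–154.

[5] E. Jarlebring, S. Kvaal, and W. Michiels, *An inverse iteration method for eigenvalue problems with eigenvector nonlinearities*, SIAM J. Sci. Comput., 36 (2014), pp. A1978–A2001.

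[6] Z. Li, S. Bhojanapalli, M. Zaheer, S. J. Reddi, and S. Kumar, *Robust training of neural networks using scale invariant architectures*, arXiv:2202.00980, 2022.

[7] L. R. Lucambio Pérez and L. F. Prudente, *On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization*, arXiv:2611.37617, 2026.

[8] A. B. J. Novikoff, *On convergence proofs on perceptrons*, in Proceedings of the Symposium on the Mathematical Theory of Automata, Polytechnic Institute of Brooklyn, 1962, pp. 615–622.

[9] H. Sato and T. Iwai, *A new, globally convergent Riemannian conjugate gradient method*, Optimization, 64 (2015), pp. 1011–1031.

[10] D. B. Szyld and F. Xue, *Preconditioned eigensolvers for large-scale nonlinear Hermitian eigenproblems with variational characterizations. I. Extreme eigenvalues*, Math. Comp., 85 (2016), pp. 2887–2918.

[11] T. Zhang and F. Xue, *A new preconditioned nonlinear conjugate gradient method in real arithmetic for computing the ground states of rotational Bose–Einstein condensate*, SIAM J. Sci. Comput., 46 (2024), https://doi.org/10.1137/23M1590317.

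[12] S. Zheng, H. Yang, and X. Zhang, *On the convergence of orthogonalization-free conjugate gradient method for extreme eigenvalues of Hermitian matrices: A Riemannian optimization interpretation*, arXiv:2302.04974, 2023.

[13] G. Zoutendijk, *Nonlinear programming, computational methods*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970, pp. 37–86.
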